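\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Endremark}{\hfill$\Diamond$}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Decay Rates of Matrix Power Entropies]{Decay Rates of Matrix Power Entropies: A Sharp Separation from Scalar Rates, and Uncomputability for Exponents Approaching Two}
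\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a reversible Markov chain on a finite set act on matrix-valued functions. Cheng, Hsieh and Tomamichel showed that the exponential decay rate of the matrix $\Phi$-entropy is given by the best constant in a $\Phi$-Sobolev inequality. For $\Phi(u)=u^2$ this rate is twice the spectral gap $\lambda$, whatever the size of the matrices. We show that the power entropies $\Phi(u)=u^p$ with $1<p<2$ admit no such reduction to scalar functions.

For each such $p$, the scalar rate and the matrix rate both lie between $4(p-1)\lambda/p$ and $2\lambda$. We construct chains whose scalar rate is arbitrarily close to the upper end while the matrix rate is arbitrarily close to the lower end. The supremum of the ratio of the two rates is therefore exactly $p/(2(p-1))$.

We then prove that no algorithm, given a chain and an exponent, can approximate to a prescribed accuracy the best rate that holds for all matrix sizes. The exponent is part of the input, and our reduction uses exponents approaching $2$. Hence no computable matrix size suffices to approximate the rate. We also find a chain and an exponent for which a $\Phi$-Sobolev inequality holds for matrices of every size but fails in a finite von Neumann algebra. The case $\Phi(u)=u\log u$ is not settled here.
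\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

Functional inequalities turn questions about the speed of a Markov semigroup $\{\sP_t\}_{t\geq0}$ into variational problems. For a convex function $\Phi$ and an invariant measure $\mu$, the $\Phi$-entropy $\E_\mu\Phi(f)-\Phi(\E_\mu f)$ decays exponentially exactly when a $\Phi$-Sobolev inequality holds \cite{Cha04}. The choice $\Phi(u)=u^2$ gives the spectral gap inequality, and $\Phi(u)=u\log u$ gives the modified logarithmic Sobolev inequality. The powers $\Phi(u)=u^p$ with $1<p<2$ give the Beckner inequalities, which interpolate between the two \cite{Bec89,BT06}.

Chen and Tropp \cite{CT14} extended $\Phi$-entropies to functions $\bm f$ with values in the positive semi-definite matrices:
\[
H_\Phi(\bm f)\triangleq\Tr\big[\E_\mu\Phi(\bm f)-\Phi(\E_\mu\bm f)\big].
\]
Cheng, Hsieh and Tomamichel \cite{CHT17} studied these functionals along Markov semigroups, with the evolution of quantum ensembles as their application. Writing $\sL$ for the generator, their main theorem is the equivalence
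\begin{align} \label{eq:CHT}
\kappa H_\Phi(\bm f)\leq-\Tr\E_\mu\big[\Phi'(\bm f)\,\sL\bm f\big]\ \text{ for all }\bm f
\quad\Longleftrightarrow\quad
H_\Phi(\sP_t\bm f)\leq\mathrm e^{-\kappa t}H_\Phi(\bm f)\ \text{ for all }\bm f\text{ and }t\geq0.
\end{align}
To use this equivalence one must find the best $\kappa$. Suppose the semigroup comes from an ordinary Markov chain and acts on each matrix entry separately. Is the best rate then the same as for scalar functions? If not, can it at least be calculated from the chain?

For $\Phi(u)=u^2$ both answers are yes \cite{HT21,GKS21}. We show that for the family of power entropies both answers are no. Consider an irreducible reversible chain on a finite set, with spectral gap $\lambda$. Let $\kappa_{p,d}$ be the best rate in Eq.~\eqref{eq:CHT} for $\Phi(u)=u^p$ and $d\times d$ matrices, and let $\kappa_{p,\infty}=\inf_d\kappa_{p,d}$. Elementary estimates (Proposition~\ref{prop:range}) give
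\begin{align} \label{eq:range}
\frac{4(p-1)}{p}\,\lambda\;\leq\;\kappa_{p,\infty}\;\leq\;\kappa_{p,1}\;\leq\;2\lambda .
\end{align}

\medskip
We prove three results.
\begin{enumerate}
\item For every $p\in(1,2)$, a single chain can come arbitrarily close to both ends of Eq.~\eqref{eq:range} (Theorem~\ref{theo:sep}). Its scalar entropies decay essentially as fast as the gap permits, and its matrix entropies essentially as slowly. Thus
\[
\sup_{\text{chains}}\ \frac{\kappa_{p,1}}{\kappa_{p,\infty}}=\frac{p}{2(p-1)},
\]
which exceeds $1$ for every $p\in(1,2)$ and is unbounded as $p\to1$. The slowly decaying function can be taken to be an ensemble of density operators.

\item The map $(\sL,p)\mapsto\kappa_{p,\infty}(\sL)$ is uncomputable (Theorem~\ref{theo:unc}). Approximating it to a prescribed accuracy, for rational rates and rational $p\in(1,2)$, would solve the halting problem. The exponent in the reduction depends on the Turing machine and is close to $2$. Since $\kappa_{p,d}$ is computable for each finite $d$, there is no computable bound on the matrix size needed to approximate $\kappa_{p,\infty}$ (Corollary~\ref{coro:size}).

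\item For some chain and some $p\in(1,2)$, the inequality with constant $\kappa_{p,\infty}$ fails for a function with values in a finite von Neumann algebra (Corollary~\ref{coro:vN}). So matrices do not determine the complete Beckner constant of \cite{LJL20,Li20}.
\end{enumerate}

The first construction is a system of many unlabeled particles, each carrying a long and slightly noisy random tag. A scalar function of bounded energy depends only weakly on each particle, and so it obeys a nearly Gaussian inequality. A matrix-valued function can follow all the particles separately, since the tags are almost orthogonal vectors. The second construction perturbs the chain that resamples its state from $\mu$. For $p$ slightly below $2$, near-optimal functions have almost positive semi-definite increments. The rate then records the minimum of an arbitrary quadratic form over tuples of positive semi-definite matrices, and such minima encode nonlocal games.

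\subsection{Related Work} \label{ssec:related}

Earlier results on matrix Beckner inequalities show that particular scalar proofs carry over to matrices. Subadditivity is due to Chen and Tropp \cite{CT14}, and Cheng and Hsieh \cite{CH19} applied it to the hypercube and to Gaussian measures. Li, Junge and LaRacuente \cite{LJL20} and Li \cite{Li20} introduced complete Beckner inequalities, whose coefficients lie in an arbitrary finite von Neumann algebra. They obtained them from curvature bounds and for models such as random transpositions. Li and Lu \cite{LL22} studied Beckner inequalities for quantum Markov semigroups and compared their constants with the spectral gap. The bounds in Eq.~\eqref{eq:range} are of this known kind; see \cite{BT06} for the scalar case.

Complete modified logarithmic Sobolev inequalities were developed in \cite{GJL20,GR22,GJLL22}. Two differences between the scalar and complete theories are known there. The complete constant can be smaller than the ordinary one for a semigroup on a matrix algebra \cite{BGJ22}. Also, the tight logarithmic Sobolev inequality and hypercontractivity have no matrix-valued versions with positive constants \cite{BR22,GJLL22}. In our setting the semigroup is classical and the matrix inequality always holds with a positive constant. We know of no earlier example in which this constant differs from the scalar one.

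Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY20}. We pass from games to quadratic forms by a quantitative version of a result of Sikora and Varvitsiotis \cite{SV17}, who described quantum correlations through the completely positive semi-definite cone \cite{LP15}. Murty and Kabadi \cite{MK87} used the scalar counterpart, copositivity, to prove hardness results in nonlinear optimization. Undecidability results for channel capacities appear in \cite{BMZ26,Cap26}. The constant considered here involves no regularization over many copies, and its input is classical.

\medskip
Section~\ref{sec:prelim} fixes the notation and collects trace inequalities. Section~\ref{sec:rates} compares power entropies with variances. The separation is proved in Section~\ref{sec:sep} and the uncomputability in Section~\ref{sec:unc}; these two sections can be read independently. Section~\ref{sec:disc} lists what remains open.

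\section{Preliminaries and Notation} \label{sec:prelim}

\subsection{Notation and Definitions}

Boldface letters stand for matrices and matrix-valued functions. We write $\mathbb M_d^+$ for the cone of positive semi-definite complex $d\times d$ matrices and $\succeq$ for the associated order. The Hilbert--Schmidt norm is $\|\bm A\|$, and the Schatten $4$-norm is $\|\bm A\|_4$. For a scalar function $F$, the symbol $\|F\|_r$ denotes its $L^r$ norm. A Hermitian matrix splits as $\bm A=\bm A_+-\bm A_-$, and $\|\bm A_-\|$ is its distance from $\mathbb M_d^+$.

A \emph{chain} is an irreducible continuous-time Markov chain on a finite set $\Omega$ with at least two points, reversible with respect to a probability measure $\mu$. Its generator, semigroup and Dirichlet form are
\begin{gather*}
\sL\bm f(x)=\sum_{y\neq x}L(x,y)\big(\bm f(y)-\bm f(x)\big),\qquad \sP_t=\mathrm e^{t\sL},\\
\cE(\bm f,\bm g)\triangleq-\Tr\E[\bm f\,\sL\bm g]=\frac12\sum_{x\neq y}\mu(x)L(x,y)\Tr\big[(\bm f(x)-\bm f(y))(\bm g(x)-\bm g(y))\big],
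\end{gather*}
where $\E=\E_\mu$. The numbers $\mu(x)L(x,y)$ are the \emph{conductances}. We put $\cE(\bm F)=\cE(\bm F,\bm F)$ and $\Var(\bm F)=\E\|\bm F-\E\bm F\|^2$. Applying the spectral gap inequality to each entry gives $\lambda\Var(\bm F)\leq\cE(\bm F)$.

Throughout, $1<p<2$, and we use the abbreviations
\begin{align} \label{eq:param}
q\triangleq\frac2p\in(1,2),\qquad \delta\triangleq q-1,\qquad \theta\triangleq\frac{4(p-1)}{p^2}=1-\delta^2 .
\end{align}
Note that $p\theta=4(p-1)/p=2(2-q)$.

We need two classical facts about products. In the product of $N$ chains, the coordinates run independently at their original rates. The average over the $i$-th coordinate is denoted by $\E_i$.

\begin{theo}[Subadditivity \cite{LO00}] \label{theo:sub}
For a product probability measure on a finite product space and a scalar function $f\geq0$,
\[
\E f^p-(\E f)^p\leq\sum_{i=1}^N\E\big[\E_if^p-(\E_if)^p\big].
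\]
\end{theo}

\begin{theo}[Hypercontractivity \cite{Gro75,DS96}] \label{theo:hyper}
For every chain, the largest $\rho$ such that $\rho\Ent(F^2)\leq\cE(F)$ for all scalar $F$ is positive. Here $\Ent$ is the $\Phi$-entropy for $\Phi(u)=u\log u$. This log-Sobolev constant of a product chain is the minimum of the constants of its factors. Moreover, $\|\sP_tF\|_r\leq\|F\|_2$ whenever $2\leq r\leq1+\mathrm e^{4\rho t}$.
\end{theo}

\subsection{Matrix Algebra}

Let $\bm A=\sum_aa\bm P_a$ and $\bm B=\sum_bb\bm Q_b$ be spectral decompositions, and put
\[
w(a,b)\triangleq\Tr[\bm P_a\bm Q_b]=\|\bm P_a\bm Q_b\|^2\geq0 .
\]
Then
\begin{align} \label{eq:Klein}
\Tr[\varphi(\bm A)\psi(\bm B)]=\sum_{a,b}w(a,b)\varphi(a)\psi(b).
\end{align}
Hence a scalar inequality $\sum_k\varphi_k(a)\psi_k(b)\geq0$ implies $\sum_k\Tr[\varphi_k(\bm A)\psi_k(\bm B)]\geq0$. This is Klein's inequality. We also use that $u\mapsto u^s$ is operator monotone and operator concave for $0<s\leq1$ \cite{Bha97}.

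\begin{prop}[Two Trace Inequalities] \label{prop:trace}
For $\bm A,\bm B\in\mathbb M_d^+$,
\begin{gather}
\theta\,\|\bm A^{p/2}-\bm B^{p/2}\|^2\leq\Tr\big[(\bm A-\bm B)(\bm A^{p-1}-\bm B^{p-1})\big]\leq\|\bm A^{p/2}-\bm B^{p/2}\|^2, \label{eq:SV}\\
\|(\bm A-\bm B)_-\|^2\leq4\sum_{a,b}w(a,b)\,(b-a)_+^2 . \label{eq:neg}
\end{gather}
\end{prop}

\begin{proof}
By Eq.~\eqref{eq:Klein}, it is enough to check Eq.~\eqref{eq:SV} for numbers $a\geq b\geq0$. The lower bound is the Stroock--Varopoulos inequality:
\[
(a^{p/2}-b^{p/2})^2=\frac{p^2}4\Big(\int_b^au^{p/2-1}\,\mathrm du\Big)^2\leq\frac{p^2}4(a-b)\int_b^au^{p-2}\,\mathrm du=\frac1\theta(a-b)(a^{p-1}-b^{p-1}).
\]
The upper bound amounts to $ab^{p-1}+a^{p-1}b\geq2(ab)^{p/2}$.

For Eq.~\eqref{eq:neg}, observe that any two orthogonal projections satisfy
\[
\bm P^\perp\bm Q+\bm Q\bm P^\perp-(\bm Q-\bm P)=\bm P^\perp\bm Q\bm P^\perp+\bm P\bm Q^\perp\bm P\succeq\bm0 .
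\]
Apply this to the spectral projections $\bm P=1_{(u,\infty)}(\bm A)$ and $\bm Q=1_{(u,\infty)}(\bm B)$, and integrate over $u>0$. We obtain
\[
\bm B-\bm A\preceq\bm N+\bm N^\dagger,\qquad\bm N\triangleq\sum_{a,b}(b-a)_+\bm P_a\bm Q_b .
\]
The matrices $\bm P_a\bm Q_b$ are pairwise orthogonal in the Hilbert--Schmidt inner product, so $\|\bm N\|^2=\sum w(a,b)(b-a)_+^2$. Finally, $\bm Z=(\bm A-\bm B)_-$ satisfies $\|\bm Z\|^2=\Tr[\bm Z(\bm B-\bm A)]\leq2\|\bm Z\|\|\bm N\|$.
\end{proof}

\section{Decay Rates of Matrix Power Entropies} \label{sec:rates}

This section relates the power entropy of $\bm f$ to the variance of $\bm f^{p/2}$.

\begin{defn}[Decay Rates] \label{defn:rate}
For $\bm f:\Omega\to\mathbb M_d^+$, the power entropy and its rate of dissipation are
\[
H_p(\bm f)\triangleq\Tr\big[\E\bm f^p-(\E\bm f)^p\big],\qquad I_p(\bm f)\triangleq p\,\cE(\bm f^{p-1},\bm f).
\]
We let $\kappa_{p,d}=\kappa_{p,d}(\sL)$ be the infimum of $I_p(\bm f)/H_p(\bm f)$ over non-constant $\bm f:\Omega\to\mathbb M_d^+$, and $\kappa_{p,\infty}\triangleq\inf_d\kappa_{p,d}$.
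\end{defn}

By Eq.~\eqref{eq:CHT}, $\kappa_{p,d}$ is the largest $\kappa$ with $H_p(\sP_t\bm f)\leq\mathrm e^{-\kappa t}H_p(\bm f)$ for all such $\bm f$ and all $t\geq0$. It is the reciprocal of the optimal $\Phi$-Sobolev constant of \cite{CHT17}. Both $H_p$ and $I_p$ are additive over direct sums. So $\kappa_{p,d}$ is non-increasing in $d$, and functions with mutually commuting values obey the scalar rate $\kappa_{p,1}$.

\begin{remark} \label{rem:ens}
Restricting to quantum ensembles, that is, to functions of unit trace, does not change $\kappa_{p,\infty}$. Given a non-constant $\bm f$, consider $s\bm f\oplus(1-s\Tr\bm f)$ for small $s>0$. The first block contributes $s^pH_p(\bm f)$ and $s^pI_p(\bm f)$, and the second contributes $O(s^2)$ to each. The quotient therefore tends to $I_p(\bm f)/H_p(\bm f)$ as $s\to0$. \Endremark
\end{remark}

To each $\bm f:\Omega\to\mathbb M_d^+$ we attach
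\begin{align} \label{eq:FMR}
\bm F\triangleq\bm f^{p/2},\qquad\bm M\triangleq\E\bm F,\qquad\bm R\triangleq(\E\bm F^q)^{1/q},\qquad\Delta\triangleq\Tr\bm R^2-\Tr\bm M^2 .
\end{align}
The definitions, and Eq.~\eqref{eq:SV} applied to each pair of states, give
\begin{align} \label{eq:HI}
H_p(\bm f)=\Var(\bm F)-\Delta,\qquad p\theta\,\cE(\bm F)\leq I_p(\bm f)\leq p\,\cE(\bm F).
\end{align}
The next proposition says that $\Delta$ can be small only if $\bm F-\bm R$ is almost positive semi-definite. Its constants do not depend on $d$.

\begin{prop}[The Defect Controls the Negative Part] \label{prop:defect}
With the notation of Eq.~\eqref{eq:FMR},
\[
\|\bm R-\bm M\|^2\leq\Delta\leq\Var(\bm F),\qquad\E\|(\bm F-\bm R)_-\|^2\leq\frac{8\Delta}{\delta}.
\]
\end{prop}

\begin{proof}
The bound $\Delta\leq\Var(\bm F)$ restates $H_p(\bm f)\geq0$. Operator concavity of $u^{1/q}$ gives $\bm R\succeq\bm M\succeq\bm0$. Hence
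\[
\Delta=\Tr[(\bm R-\bm M)(\bm R+\bm M)]\geq\Tr[(\bm R-\bm M)\bm R]\geq\|\bm R-\bm M\|^2 .
\]
Since $\E\bm F^q=\bm R^q$, the middle term can be written as
\[
\Tr[(\bm R-\bm M)\bm R]=\E\Tr\Big[\Big(1-\frac1q\Big)\bm R^2-\bm F\bm R+\frac1q\bm F^q\bm R^{2-q}\Big]=\E\sum_{a,b}w(a,b)\psi(a,b).
\]
Here $w$ belongs to the pair $(\bm F(x),\bm R)$, and $\psi(a,b)=(1-\frac1q)b^2-ab+\frac1qa^qb^{2-q}$. For $b=0$ we have $\psi=0$. For $b>0$, both $\psi$ and $\partial_a\psi$ vanish at $a=b$. The second derivative $\partial_a^2\psi=\delta(b/a)^{2-q}$ is positive, and it is at least $\delta$ when $a\leq b$. Thus $\psi(a,b)\geq\frac\delta2(b-a)_+^2$, and Eq.~\eqref{eq:neg} finishes the proof.
\end{proof}

\begin{prop}[Range of the Rates] \label{prop:range}
Every chain satisfies Eq.~\eqref{eq:range}.
\end{prop}

\begin{proof}
By Eq.~\eqref{eq:HI} and $\Delta\geq0$, we have $I_p(\bm f)\geq p\theta\lambda\Var(\bm F)\geq p\theta\lambda H_p(\bm f)$. For the upper bound, take $f=1+sg$ with $-\sL g=\lambda g$ and $g\neq0$. Then $I_p(f)/H_p(f)\to2\lambda$ as $s\to0$.
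\end{proof}

\section{Main Results: A Sharp Separation of Matrix and Scalar Rates} \label{sec:sep}

\begin{theo}[Sharp Separation] \label{theo:sep}
For every $p\in(1,2)$ and $\eps>0$, there are a chain and a matrix size $D$ such that
\[
\kappa_{p,1}\geq(2-\eps)\lambda\qquad\text{and}\qquad\kappa_{p,D}\leq\Big(\frac{4(p-1)}p+\eps\Big)\lambda .
\]
Consequently, the supremum of $\kappa_{p,1}/\kappa_{p,\infty}$ over all chains equals $p/(2(p-1))$.
\end{theo}

We first give a general way to make the scalar rate almost maximal. We then apply it to a chain on which a slow matrix-valued function survives.

\subsection{Scalar Functions of Unlabeled Particles}

The \emph{$N$-th symmetric power} of a chain is obtained by running $N$ independent copies and recording only the multiset of their positions. It is again a chain. Its functions are the symmetric functions on the product space, with the same expectations and the same Dirichlet form. Its spectral gap equals the gap $\lambda$ of one copy. Indeed, the product has gap $\lambda$, and an eigenfunction $g$ of one copy gives the symmetric eigenfunction $\sum_ig(x_i)$.

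The following statement is in the spirit of the central limit argument of Gross \cite{Gro75}. What matters for us is that $N_0$ does not depend on the number of states.

\begin{prop}[Symmetric Powers Have Nearly Gaussian Scalar Rates] \label{prop:scalar}
For all $p\in(1,2)$, $\eps>0$ and $\rho_0>0$, there is an $N_0$ with the following property. If a chain has spectral gap $\lambda$ and log-Sobolev constant at least $\rho_0\lambda$, then for every $N\geq N_0$ its $N$-th symmetric power satisfies $\kappa_{p,1}\geq(2-\eps)\lambda$.
\end{prop}

\begin{proof}
Rescale time so that $\lambda=1$. For a scalar function $F\geq0$ on the product space, put
\[
\mathcal H(F)\triangleq H_p(F^q)=\|F\|_2^2-\|F\|_q^2 .
\]
Let $C=1/(2-q)$ and fix $s\in(0,1)$. We claim that, for $N\geq N_0(p,s,\rho_0)$, every symmetric $F\geq0$ satisfies
\begin{align} \label{eq:claim}
\mathcal H(F)\leq\big(2-q+(6+4\sqrt C)s\big)\,\cE(F).
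\end{align}
Since $I_p(F^q)\geq2(2-q)\cE(F)$ by Eq.~\eqref{eq:HI}, the proposition follows on taking $s$ small.

By homogeneity we may assume $\Var(F)=1$, so that $\mathcal H(F)\leq1\leq\cE(F)$. If $\cE(F)\geq C$, then Eq.~\eqref{eq:claim} holds. Assume therefore that $\cE(F)\leq C$.

\emph{Step 1: smoothing.} Let $G=\sP_{s^2}F+s$. Then $G\geq s$, $\Var(G)\leq1$ and $\cE(G)\leq\cE(F)$. The spectral theorem gives $\|F-\sP_{s^2}F\|_2^2\leq s^2\cE(F)$, so $\|F-G\|_2\leq(1+\sqrt C)s$.

Let $U$ lie on the open segment from $F$ to $G$, and put $c=\|U\|_q$. Then $U>0$ and $\Var(U)\leq1$. The $L^2$ gradient of $\mathcal H$ at $U$ is $2(U-c^{2-q}U^{q-1})$. The weighted geometric mean $c^{2-q}U^{q-1}$ lies between $c$ and $U$, so the gradient is bounded pointwise by $2|U-c|$. Since $\E U\leq c\leq\|U\|_2\leq\E U+1$, we have $\|U-c\|_2\leq2$. Therefore
\begin{align} \label{eq:smooth}
\mathcal H(F)\leq\mathcal H(G)+4(1+\sqrt C)s .
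\end{align}

\emph{Step 2: one coordinate at a time.} Put $m_i=\E_iG\geq s$ and $G_i=G-m_i$. The tangent to $u\mapsto u^p$ at $m_i^q$ gives
\[
(\E_iG^q)^p\geq m_i^2+p\,m_i^{2-q}(\E_iG^q-m_i^q).
\]
As $\E_iG_i=0$, it follows that
\[
\E_iG^2-(\E_iG^q)^p\leq m_i^2\,\E_ih(G_i/m_i),\qquad h(u)\triangleq u^2-p\big((1+u)^q-1-qu\big).
\]
We have $h(u)\leq u^2$ for $u\geq-1$, and $h(u)=(2-q)u^2+O(|u|^3)$ near $0$. Choose $u_0=u_0(p,s)>0$ such that $h(u)\leq(2-q+s)u^2$ for $|u|\leq u_0$. Theorem~\ref{theo:sub}, applied to $G^q$, yields
\begin{align} \label{eq:two}
\mathcal H(G)\leq(2-q+s)\sum_{i=1}^N\E G_i^2+\sum_{i=1}^N\E\big[G_i^2\,1_{\{|G_i|>u_0s\}}\big].
\end{align}
The spectral gap inequality in each coordinate gives $\sum_i\E G_i^2\leq\cE(G)\leq\cE(F)$.

\emph{Step 3: large increments are rare.} By symmetry, the numbers $\|F-\E_iF\|_2^2$ are all equal. Their sum is at most $\cE(F)\leq C$. Moreover $G_i=\sP_{s^2}(F-\E_iF)$. With $r=1+\mathrm e^{4\rho_0s^2}>2$, Theorem~\ref{theo:hyper} gives $\|G_i\|_r\leq(C/N)^{1/2}$. Hence the last sum in Eq.~\eqref{eq:two} is at most
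\[
(u_0s)^{2-r}\sum_{i=1}^N\|G_i\|_r^r\leq(u_0s)^{2-r}C^{r/2}N^{1-r/2}.
\]
This is at most $s$ once $N\geq N_0(p,s,\rho_0)$. Combining Eqs.~\eqref{eq:smooth} and \eqref{eq:two} with $\cE(F)\geq1$ proves Eq.~\eqref{eq:claim}.
\end{proof}

\subsection{Tagged Particles on a Path}

Fix integers $\ell,D\geq2$ and a rate $\zeta>0$. A \emph{tagged particle} has a position $j\in\{1,\dots,\ell\}$ and a tag $z\in\{-1,1\}^D$. It makes three kinds of moves:
\begin{itemize}
\item[(a)] it steps to each neighboring position at rate $1$;
\item[(b)] each coordinate of its tag changes sign at rate $\zeta$;
\item[(c)] at position $1$, its tag is replaced at rate $1$ by a uniformly random one.
\end{itemize}
This chain is reversible for the uniform measure.

To find its gap, consider functions $g(j)\prod_{k\in S}z_k$. For $S=\emptyset$, the operator $-\sL$ acts on $g$ as the Laplacian of the path, whose gap is $2-2\cos(\pi/\ell)$. For $S\neq\emptyset$, it acts as that Laplacian plus $1_{\{j=1\}}+2\zeta|S|$. The Laplacian plus $1_{\{j=1\}}$ has the positive eigenfunction and lowest eigenvalue
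\[
\varphi_j\triangleq\sin\frac{\pi j}{2\ell+1},\qquad\lambda_\ell\triangleq2-2\cos\frac{\pi}{2\ell+1}.
\]
With $\varphi_0=0$, we conclude that
\begin{align} \label{eq:gap}
\lambda_\ell\leq\lambda\leq2,\qquad\sum_{j=0}^{\ell-1}(\varphi_{j+1}-\varphi_j)^2=\lambda_\ell\sum_{j=1}^\ell\varphi_j^2 .
\end{align}
Without the moves (c), the chain is the product of a path and $D$ two-point chains. Adding these moves only increases the Dirichlet form. By Theorem~\ref{theo:hyper}, the log-Sobolev constant is at least some $\rho(\ell,\zeta)>0$ that does not depend on $D$.

Put $a_j=\varphi_j^q$ and
\[
\theta_\ell\triangleq\frac{\sum_{j=0}^{\ell-1}(a_{j+1}-a_j)(a_{j+1}^{p-1}-a_j^{p-1})}{\sum_{j=0}^{\ell-1}(\varphi_{j+1}-\varphi_j)^2}.
\]

\begin{prop}[A Slow Matrix-Valued Function] \label{prop:matrix}
For fixed $\ell$, $\zeta$ and $N$, the $N$-th symmetric power of the tagged particle chain satisfies
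\[
\limsup_{D\to\infty}\kappa_{p,D}\leq p\,(\theta_\ell\lambda_\ell+4\zeta).
\]
Moreover, $\theta_\ell\to\theta$ as $\ell\to\infty$.
\end{prop}

\begin{proof}
Let $\bm\Pi_z=zz^{\mathsf T}/D$ be the projection onto the tag $z$, as in quantum fingerprinting \cite{BCWW01}. For a configuration $(j_i,z^{(i)})_{i\leq N}$, define the symmetric functions
\[
\bm F\triangleq\sum_{i=1}^N\varphi_{j_i}\bm\Pi_{z^{(i)}},\qquad\bm f\triangleq\bm F^q .
\]
Write $v=\ell^{-1}\sum_j\varphi_j^2$. All limits below are taken as $D\to\infty$.

\emph{The entropy.} Independent tags satisfy $\E\Tr[\bm\Pi_z\bm\Pi_{z'}]=1/D$. Thus $\E\Tr\bm f^p=\E\Tr\bm F^2\to Nv$. The matrix $\E\bm f$ commutes with all signed permutation matrices, so it is a multiple of the identity. Its trace is at most $N^q$, because $\Tr\bm F^q\leq(\Tr\bm F)^q$. Hence $\Tr(\E\bm f)^p\leq N^2D^{1-p}\to0$, and $H_p(\bm f)\to Nv$.

\emph{Sign changes.} If $z$ and $z'$ differ in one coordinate, then $\|\bm\Pi_z-\bm\Pi_{z'}\|^2=2-2(1-2/D)^2\leq8/D$. By the upper bound in Eq.~\eqref{eq:SV}, the moves (b) contribute at most
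\[
\frac12\cdot N\cdot\zeta D\cdot v\cdot\frac8D=4\zeta Nv
\]
to $\cE(\bm f^{p-1},\bm f)$.

\emph{The other moves.} A move (a) involves $N$ independent uniform tags, and a move (c) involves $N+1$. Fix the positions and the move, and let $\bm f'$ be the value after the move. The quantity
\[
\Tr\big[(\bm f-\bm f')(\bm f^{p-1}-(\bm f')^{p-1})\big]
\]
is unchanged if the normalized tags are replaced by the columns of the square root of their Gram matrix. It is therefore a bounded continuous function of that Gram matrix, and this function does not depend on $D$. The Gram matrix tends to the identity in probability, so in the limit we may treat the normalized tags as orthonormal.

For orthonormal tags, a step between $j$ and $j+1$ gives $(a_{j+1}-a_j)(a_{j+1}^{p-1}-a_j^{p-1})$, and a replacement gives $2a_1^p$. As $a_0=0$, the contribution of the moves (a) and (c) tends to
\[
\frac N\ell\sum_{j=0}^{\ell-1}(a_{j+1}-a_j)(a_{j+1}^{p-1}-a_j^{p-1})=\theta_\ell\lambda_\ell Nv,
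\]
by Eq.~\eqref{eq:gap}. This proves the first assertion.

For the second, compare the $j$-th terms of the numerator and the denominator of $\theta_\ell$. Their quotient lies in $[\theta,1]$ by Eq.~\eqref{eq:SV}. For $j\geq1$ it depends only on $\varphi_{j+1}/\varphi_j$, and it tends to $\theta$ as this ratio tends to $1$. By concavity of the sine, $1<\varphi_{j+1}/\varphi_j\leq1+1/j$. So the quotient is close to $\theta$ for all $j\geq J$ once $J$ is large, uniformly in $\ell$. The terms with $j<J$ contribute $O(J/\ell^2)$ to the denominator. The whole denominator is at least $\varphi_\ell^2/\ell\geq1/(2\ell)$ by the Cauchy--Schwarz inequality. Hence $\theta_\ell\to\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sep}]
Choose $\ell$ with $p\theta_\ell\leq p\theta+\eps/3$, and then $\zeta>0$ with $4p\zeta\leq\eps\lambda_\ell/3$. Next take $N=N_0$ from Proposition~\ref{prop:scalar} with $\rho_0=\rho(\ell,\zeta)/2$. Since $\lambda\leq2$, the $N$-th symmetric power has $\kappa_{p,1}\geq(2-\eps)\lambda$ for every $D$. For large $D$, Proposition~\ref{prop:matrix} and Eq.~\eqref{eq:gap} give
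\[
\kappa_{p,D}\leq(p\theta+\eps)\lambda_\ell\leq(p\theta+\eps)\lambda .
\]
The value of the supremum follows from Proposition~\ref{prop:range}.
\end{proof}

\section{Main Results: Uncomputability of the Matrix Rate} \label{sec:unc}

\begin{theo}[Uncomputability with the Exponent as Input] \label{theo:unc}
There is an algorithm that takes a Turing machine $\mathcal M$ and returns a chain $\sL$ with rational rates, a rational exponent $p\in(1,2)$, and rational numbers $\kappa_-<\kappa_+$, such that:
\begin{itemize}
\item[(a)] if $\mathcal M$ halts on the empty input, then $\kappa_{p,\infty}(\sL)\leq\kappa_-$;
\item[(b)] otherwise, $\kappa_{p,\infty}(\sL)\geq\kappa_+$.
\end{itemize}
In particular, no algorithm approximates $\kappa_{p,\infty}(\sL)$ within $\eps$ on all rational inputs $(\sL,p,\eps)$.
\end{theo}

The proof passes from games to quadratic forms, and from quadratic forms to chains. We begin with the second step.

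\subsection{From Quadratic Forms to Markov Chains}

For a real symmetric $n\times n$ matrix $B$ and a tuple $\bm X=(\bm X_1,\dots,\bm X_n)$ of Hermitian matrices, let
\[
Q_B(\bm X)\triangleq\sum_{u,v=1}^nB_{uv}\Tr[\bm X_u\bm X_v],\qquad\|\bm X\|^2\triangleq\sum_{v=1}^n\|\bm X_v\|^2 .
\]
Define
\[
\omega_d(B)\triangleq\min\big\{Q_B(\bm X):\bm X\in(\mathbb M_d^+)^n,\ \|\bm X\|=1\big\},\qquad\omega_\infty(B)\triangleq\inf_d\omega_d(B).
\]

\begin{prop}[Decay Rates Record Quadratic Forms] \label{prop:encode}
Given a rational symmetric $B$ of operator norm at most $1$ and a rational $\eps\in(0,1)$, one can compute a chain $\sL$ on $n+1$ states with rational rates, and rational numbers $p\in(1,2)$ and $\eta>0$, such that
\begin{align} \label{eq:encode}
\Big|\frac{\kappa_{p,d}(\sL)}p-1-\eta\,\omega_d(B)\Big|\leq5\eta\eps\qquad\text{for every }d\in\mathbb N\cup\{\infty\}.
\end{align}
\end{prop}

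\begin{proof}
\emph{The chain.} Choose a rational $m\in(0,1/3]$ with
\begin{align} \label{eq:m}
nm\log(1/m)\leq2^{-11}\eps^2 .
\end{align}
In particular $nm\leq2^{-11}\eps^2$. Let $p=2/(1+m)$, so that $\delta=m$ in Eq.~\eqref{eq:param}, and let $\eta=\delta\eps/128$. On $\Omega=\{0,1,\dots,n\}$, put $\mu(0)=1-nm$ and $\mu(v)=m$ for $v\geq1$. For distinct $u,v\geq1$, take the conductances
\[
c(u,v)=m^2-\eta mB_{uv},\qquad c(0,v)=c(v,0)=m(1-nm)+\eta m\sum_{u=1}^nB_{uv}.
\]
They are positive, because $|B_{uv}|\leq1$, $\eta<m$ and $nm\leq1/2$. Set $L(x,y)=c(x,y)/\mu(x)$. Expanding the squares shows that
\begin{align} \label{eq:form}
\cE(\bm F)=\Var(\bm F)+\eta m\,Q_B(\bm G),\qquad\bm G_v\triangleq\bm F(v)-\bm F(0).
\end{align}

We use the notation of Eq.~\eqref{eq:FMR}, together with $V=\Var(\bm F)$ and $g^2=m\|\bm G\|^2$. Since $\bm M-\bm F(0)=m\sum_v\bm G_v$, we have $g^2-V=\|\bm M-\bm F(0)\|^2\leq nm\,g^2$. Therefore
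\begin{align} \label{eq:gV}
V\leq g^2\leq2V,\qquad g^2-V=\|\bm M-\bm F(0)\|^2\leq2nmV\leq\eps V .
\end{align}
It suffices to prove Eq.~\eqref{eq:encode} for finite $d$. Write $\omega=\omega_d(B)\in[-1,1]$.

\emph{Lower bound.} Let $\bm f:\Omega\to\mathbb M_d^+$ be arbitrary, and put $e^2=m\sum_v\|(\bm G_v)_-\|^2$. Comparing $\bm G_v$ with the positive semi-definite matrix $(\bm F(v)-\bm R)_+$ gives
\[
\|(\bm G_v)_-\|\leq\|(\bm F(v)-\bm R)_-\|+\|\bm R-\bm F(0)\| .
\]
By Proposition~\ref{prop:defect} and Eq.~\eqref{eq:gV}, both $\|\bm R-\bm M\|^2$ and $\|\bm M-\bm F(0)\|^2$ are at most $V$. So $\|\bm R-\bm F(0)\|^2\leq4V$, and Proposition~\ref{prop:defect} yields
\begin{align} \label{eq:e}
e^2\leq\frac{16\Delta}\delta+8nmV .
\end{align}

The form $Q_{B-\omega I}$ is non-negative on $(\mathbb M_d^+)^n$, and $B-\omega I$ has operator norm at most $2$. Expand this form at $\bm G=\bm G_+-\bm G_-$. The two diagonal terms are non-negative, and the cross term is at least $-4\|\bm G_+\|\|\bm G_-\|$. With Eqs.~\eqref{eq:gV} and \eqref{eq:e}, we get
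\begin{align*}
m\,Q_B(\bm G)\geq\omega g^2-4eg
&\geq\omega g^2-\eps g^2-\frac{4e^2}\eps\\
&\geq\Big(\omega-3\eps-\frac{32nm}\eps\Big)V-\frac{64\Delta}{\delta\eps}
\geq(\omega-4\eps)V-\frac{\Delta}{2\eta}.
\end{align*}
Put $k=1+\eta(\omega-4\eps)$, which lies in $[\frac12,2]$. By Eq.~\eqref{eq:form},
\[
\cE(\bm F)\geq kV-\frac\Delta2\geq k(V-\Delta)=k\,H_p(\bm f).
\]
Equation~\eqref{eq:HI} now gives $\kappa_{p,d}/p\geq(1-\delta^2)k\geq k-2\delta^2$. Since $\delta\leq\eps^2/256$, we have $2\delta^2\leq\eta\eps$. Thus $\kappa_{p,d}/p\geq1+\eta(\omega-5\eps)$.

\emph{Upper bound.} Let $\bm X\in(\mathbb M_d^+)^n$ with $\|\bm X\|=1$. Define $\bm f(0)=\bm0$ and $\bm f(v)=\bm X_v^q$. Then $\bm G=\bm X$, $g^2=m$ and $V\geq m/2$. We show that $\Delta$ is small. Put
\[
\bm S=\sum_v\bm X_v,\qquad\bm T=\Big(\sum_v\bm X_v^q\Big)^{1/q},\qquad\text{so that}\quad\Delta=m^p\|\bm T\|^2-m^2\|\bm S\|^2 .
\]
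Operator monotonicity gives $\bm X_v\preceq\bm T$, so $\Tr\bm X_v^2\leq\Tr[\bm X_v\bm T]$. Apply Klein's inequality to $a^qb^{2-q}\leq(2-q)ab+(q-1)a^2$. It follows that $\Tr[\bm X_v^q\bm T^{2-q}]\leq\Tr[\bm X_v\bm T]$. Summing over $v$ gives $\|\bm T\|^2\leq\Tr[\bm S\bm T]$, and hence $\|\bm T\|^2\leq\|\bm S\|^2\leq n$.

We have $2-p=p\delta\leq2\delta$ and $2\delta\log(1/m)\leq1$. Using $\mathrm e^u-1\leq2u$ on $[0,1]$ and Eq.~\eqref{eq:m}, we find
\[
\Delta\leq nm^2(m^{p-2}-1)\leq4\delta nm^2\log(1/m)\leq\frac{\eta\eps m}4\leq\frac{\eta\eps V}2 .
\]
Equations~\eqref{eq:HI}, \eqref{eq:form} and \eqref{eq:gV} now give
\begin{align} \label{eq:upper}
\frac{I_p(\bm f)}{p\,H_p(\bm f)}\leq\frac{1+\eta(Q_B(\bm X)+\eps)}{1-\eta\eps/2}\leq1+\eta\big(Q_B(\bm X)+3\eps\big).
\end{align}
Minimizing over $\bm X$ completes the proof.
\end{proof}

\subsection{From Nonlocal Games to Quadratic Forms}

Let $\mathcal X$ and $\mathcal Y$ be disjoint finite sets of questions, and let $\mathcal A$ be a finite set of answers. A \emph{quantum correlation} is an array
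\[
P(a,b|x,y)=\langle\psi|\bm E_{x,a}\otimes\bm E_{y,b}|\psi\rangle .
\]
Here $\psi$ is a unit vector in $\mathbb C^d\otimes\mathbb C^d$ for some finite $d$. For each question $z\in\mathcal X\cup\mathcal Y$, the matrices $\bm E_{z,a}\succeq\bm0$ sum over $a$ to the identity.

A \emph{game} consists of a rational probability distribution $\pi$ on $\mathcal X\times\mathcal Y$ and a set $\mathcal L$ of losing tuples $(x,y,a,b)$. Its value is
\[
\val^*\triangleq1-\inf_P\sum_{\mathcal L}\pi(x,y)P(a,b|x,y),
\]
where the infimum runs over quantum correlations.

\begin{theo}[$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}] \label{theo:MIP}
From a Turing machine one can compute a game with $\val^*=1$ if the machine halts on the empty input, and $\val^*\leq1/2$ otherwise.
\end{theo}

We consider tuples $\bm X=(\bm K,(\bm X_{z,a})_{z,a})$ of $n=1+|\mathcal X\cup\mathcal Y|\,|\mathcal A|$ matrices, and write
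\[
\bm S_z\triangleq\sum_a\bm X_{z,a},\qquad W(\bm X)\triangleq\sum_{z\in\mathcal X\cup\mathcal Y}\|\bm S_z-\bm K\|^2 .
\]
Part (a) of the next proposition, and the case $W=0$ of part (b), are from \cite{SV17}.

\begin{prop}[Correlations and Positive Tuples] \label{prop:round}
The following statements hold.
\begin{itemize}
\item[(a)] Every quantum correlation has the form $P(a,b|x,y)=\Tr[\bm X_{x,a}\bm X_{y,b}]$ for a positive semi-definite tuple with $W(\bm X)=0$ and $\|\bm K\|=1$.
\item[(b)] For every positive semi-definite tuple with $\|\bm X\|=1$ and $W(\bm X)\leq1$, there is a quantum correlation $P$ such that
\[
\big|\Tr[\bm X_{x,a}\bm X_{y,b}]-\|\bm K\|^2P(a,b|x,y)\big|\leq6\,W(\bm X)^{1/4}\qquad\text{for all }x,y,a,b.
\]
\end{itemize}
\end{prop}

We prove this in Appendix~\ref{app:round}.

\begin{proof}[Proof of Theorem~\ref{theo:unc}]
Compute the game of Theorem~\ref{theo:MIP}. Let $B$ be the rational symmetric matrix of the form
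\[
Q_B(\bm X)=W(\bm X)+\sum_{\mathcal L}\pi(x,y)\Tr[\bm X_{x,a}\bm X_{y,b}].
\]
Every term is non-negative on positive semi-definite tuples. The tuples in Proposition~\ref{prop:round}(a) have norm at least $1$, and $Q_B$ equals the losing probability on them. So $\val^*=1$ implies $\omega_\infty(B)=0$.

Let $\gamma=(57n^3)^{-4}$. Suppose that a positive semi-definite tuple has $\|\bm X\|=1$ and $Q_B(\bm X)\leq\gamma$. Then $W(\bm X)\leq\gamma$. Positivity gives $\sum_a\|\bm X_{z,a}\|^2\leq\|\bm S_z\|^2$, so
\[
1\leq\|\bm K\|^2+\sum_z\|\bm S_z\|^2\leq2n\|\bm K\|^2+2\gamma .
\]
Thus $\|\bm K\|^2\geq1/(4n)$. The correlation of Proposition~\ref{prop:round}(b) then loses with probability at most
\[
4n\big(\gamma+6n^2\gamma^{1/4}\big)\leq28n^3\gamma^{1/4}<\frac12 .
\]
So $\val^*\leq1/2$ implies $\omega_\infty(B)\geq\gamma$.

Choose a positive integer $C\geq\sum_{u,v}|B_{uv}|$. Apply Proposition~\ref{prop:encode} to $B/C$ with $\eps=\gamma/(15C)$. The theorem holds with $\kappa_-=p(1+5\eta\eps)$ and $\kappa_+=p(1+10\eta\eps)$.
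\end{proof}

\subsection{Matrix Sizes and von Neumann Algebras}

\begin{coro}[No Computable Matrix Size] \label{coro:size}
There is no computable function $d=d(\sL,p,\eps)$ such that $\kappa_{p,d}(\sL)\leq\kappa_{p,\infty}(\sL)+\eps$ for all rational inputs. In particular, for every $d$ there are a chain and an exponent $p\in(1,2)$ with $\kappa_{p,d}>\kappa_{p,\infty}$.
\end{coro}

\begin{proof}
Let $p=k/l$ with positive integers $k>l$, and fix $d$. Introduce positive semi-definite variables $\bm Y(x)$ and $\bm Z$ with $\bm f(x)=\bm Y(x)^l$ and $\E\bm f=\bm Z^l$. Both $H_p(\bm f)$ and $I_p(\bm f)$ are polynomials with rational coefficients in the real and imaginary parts of their entries. So ``$\kappa_{p,d}\geq\kappa_+$'' is a first-order sentence over the reals, which is decidable by Tarski's theorem \cite{Tar51}. A computable $d(\sL,p,\eps)$, used with $\eps=(\kappa_+-\kappa_-)/2$, would then distinguish the two cases of Theorem~\ref{theo:unc}.
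\end{proof}

The functionals $H_p$ and $I_p$ also make sense for functions with values in the positive cone of a von Neumann algebra with a faithful normal tracial state $\tau$, which replaces $\Tr$. The complete Beckner inequalities of \cite{LJL20,Li20} are required to hold for all such functions.

\begin{coro}[Matrices Do Not Determine the Complete Constant] \label{coro:vN}
There are a chain, an exponent $p\in(1,2)$, and a positive function $\bm f$ with values in a tracial von Neumann algebra such that $I_p(\bm f)<\kappa_{p,\infty}H_p(\bm f)$.
\end{coro}

\begin{proof}
Connes' embedding problem has a negative answer \cite{JNVWY20}. By \cite{PSSTW16,DP16,KPS18}, this has the following consequence. There are a tracial von Neumann algebra and finitely many projection-valued measures $(\bm P_{z,a})_{a\in\mathcal A}$ in it, such that the array $P_0(a,b|x,y)=\tau(\bm P_{x,a}\bm P_{y,b})$ is not a limit of quantum correlations.

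The quantum correlations form a bounded convex set, and $\sum_{a,b}P(a,b|x,y)=1$ for them and for $P_0$. So there is a linear functional $\beta$ with rational coefficients $\beta_{xyab}$ that is non-negative on quantum correlations and has $\beta(P_0)\leq-1$. Put $\beta_*=\sum|\beta_{xyab}|$. For a positive integer $\Lambda$, define $B$ by
\[
Q_B(\bm X)=\Lambda W(\bm X)+\sum_{x,y,a,b}\beta_{xyab}\Tr[\bm X_{x,a}\bm X_{y,b}].
\]
Consider a positive semi-definite matrix tuple of norm $1$. If $W\leq1$, Proposition~\ref{prop:round}(b) gives $Q_B\geq\Lambda W-6\beta_*W^{1/4}$. If $W>1$, then $Q_B\geq\Lambda-\beta_*$. Hence $\omega_\infty(B)\geq-1/(2n)$ for large $\Lambda$. On the other hand, the tuple $(\bm I,(\bm P_{z,a})_{z,a})$ in the von Neumann algebra has $W=0$ and squared norm at most $n$. After normalization it has $Q_B\leq-1/n$.

Choose a positive integer $C\geq\sum_{u,v}|B_{uv}|$, and apply Proposition~\ref{prop:encode} to $B/C$ with $\eps=1/(20nC)$. Then $\kappa_{p,\infty}\geq p(1-15\eta\eps)$. The proof of Eq.~\eqref{eq:upper} uses only operator monotonicity, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:Klein}. The last identity holds in a tracial von Neumann algebra as well, with $w$ the joint spectral measure of left and right multiplication at the trace vector. So the normalized tuple gives a function with $H_p(\bm f)>0$ and $I_p(\bm f)/H_p(\bm f)\leq p(1-17\eta\eps)$.
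\end{proof}

\section{Discussions} \label{sec:disc}

The known matrix Beckner inequalities for products and for positively curved spaces come from proofs that lift to matrices. Theorem~\ref{theo:sep} shows that the scalar inequality itself does not lift. Knowing that $\kappa_{p,1}$ is arbitrarily close to its largest possible value does not improve the general bound $\kappa_{p,\infty}\geq4(p-1)\lambda/p$. Theorem~\ref{theo:unc} also rules out any effective formula for $\kappa_{p,\infty}$ that covers all chains and exponents. The numbers $\kappa_{p,d}$ approximate it from above, so no computable hierarchy of lower bounds, semidefinite or otherwise, can converge to it on all inputs. By Remark~\ref{rem:ens}, these conclusions hold for quantum ensembles too.

Two questions remain open. First, we do not know whether $\kappa_{p,\infty}$ is uncomputable for a fixed exponent such as $p=3/2$. Proposition~\ref{prop:encode} needs $2-p$ to be small in terms of the instance. Second, our results do not decide whether the Holevo quantity, which corresponds to $\Phi(u)=u\log u$, can have a smaller decay rate than the scalar entropy on a classical chain. The ratio in Theorem~\ref{theo:sep} diverges as $p\to1$, but the chains change with $p$, so one cannot pass to the limit.

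\appendix

\section{Proof of Proposition \ref{prop:round}} \label{app:round}

Let $\bm K=\operatorname{diag}(k_1,\dots,k_d)\succeq\bm0$ and $\psi_{\bm K}=\sum_ik_i\,e_i\otimes e_i$. For all matrices $\bm E$ and $\bm E'$,
\begin{align} \label{eq:vec}
\langle\psi_{\bm K}|\bm E\otimes(\bm E')^{\mathsf T}|\psi_{\bm K}\rangle=\Tr\big[(\bm K^{1/2}\bm E\bm K^{1/2})(\bm K^{1/2}\bm E'\bm K^{1/2})\big].
\end{align}

(a) After local changes of basis, the Schmidt decomposition gives $\psi=\psi_{\bm K}$ with $\|\bm K\|=1$. Take $\bm X_{x,a}=\bm K^{1/2}\bm E_{x,a}\bm K^{1/2}$ and $\bm X_{y,b}=\bm K^{1/2}\bm E_{y,b}^{\mathsf T}\bm K^{1/2}$, and use Eq.~\eqref{eq:vec}.

(b) We need the following case of the Birman--Koplienko--Solomyak inequality (see \cite[Chapter X]{Bha97}): for $\bm A,\bm B\succeq\bm0$,
\begin{align} \label{eq:BKS}
\|\bm A-\bm B\|_4^4\leq\|\bm A^2-\bm B^2\|^2 .
\end{align}
To verify it, let $\xi$ be a unit eigenvector of $\bm A-\bm B$ with eigenvalue $s$. Then
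\[
|\langle\xi|\bm A^2-\bm B^2|\xi\rangle|=|s|\,\langle\xi|\bm A+\bm B|\xi\rangle\geq s^2 .
\]
Square this and sum over an orthonormal eigenbasis.

Write $W=W(\bm X)$, and choose a basis in which $\bm K$ is diagonal. Define $\bm E_{z,a}=\bm S_z^{-1/2}\bm X_{z,a}\bm S_z^{-1/2}$ on the range of $\bm S_z$, and add the projection onto the kernel of $\bm S_z$ to one outcome. These matrices are positive semi-definite and sum over $a$ to the identity. They satisfy $\bm X_{z,a}=\bm S_z^{1/2}\bm E_{z,a}\bm S_z^{1/2}$.

Put $\bm Y_{z,a}=\bm K^{1/2}\bm E_{z,a}\bm K^{1/2}$. We have $\|\bm K\|\leq1$ and $\|\bm S_z\|\leq2$. H\"older's inequality and Eq.~\eqref{eq:BKS} give
\[
\|\bm X_{z,a}-\bm Y_{z,a}\|\leq\|\bm S_z^{1/2}-\bm K^{1/2}\|_4\big(\|\bm S_z^{1/2}\|_4+\|\bm K^{1/2}\|_4\big)\leq(\sqrt2+1)W^{1/4}\leq3W^{1/4}.
\]
Since $\|\bm X_{z,a}\|\leq1$ and $\|\bm Y_{z,a}\|\leq\|\bm K\|\leq1$, it follows that
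\[
\big|\Tr[\bm X_{x,a}\bm X_{y,b}]-\Tr[\bm Y_{x,a}\bm Y_{y,b}]\big|\leq6W^{1/4}.
\]
If $\bm K\neq\bm0$, let $P$ be the correlation of the state $\psi_{\bm K}/\|\bm K\|$ with the measurements $\bm E_{x,a}$ and $\bm E_{y,b}^{\mathsf T}$. By Eq.~\eqref{eq:vec}, $\Tr[\bm Y_{x,a}\bm Y_{y,b}]=\|\bm K\|^2P(a,b|x,y)$. If $\bm K=\bm0$, this identity holds for every $P$. \qed

\begin{thebibliography}{99}

\bibitem{Cha04} D. Chafa\"i, ``Entropies, convexity, and functional inequalities,'' \emph{J. Math. Kyoto Univ.}, vol. 44, 2004.

\bibitem{Bec89} W. Beckner, ``A generalized Poincar\'e inequality for Gaussian measures,'' \emph{Proc. Amer. Math. Soc.}, vol. 105, 1989.

\bibitem{BT06} S. G. Bobkov and P. Tetali, ``Modified logarithmic Sobolev inequalities in discrete settings,'' \emph{J. Theoret. Probab.}, vol. 19, 2006.

\bibitem{CT14} R. Y. Chen and J. A. Tropp, ``Subadditivity of matrix $\varphi$-entropy and concentration of random matrices,'' \emph{Electron. J. Probab.}, vol. 19, 2014.

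\bibitem{CHT17} H.-C. Cheng, M.-H. Hsieh, and M. Tomamichel, ``Exponential decay of matrix $\Phi$-entropies on Markov semigroups with applications to dynamical evolutions of quantum ensembles,'' arXiv:1511.02627.

\bibitem{HT21} D. Huang and J. A. Tropp, ``From Poincar\'e inequalities to nonlinear matrix concentration,'' arXiv:2006.16561.

\bibitem{GKS21} A. Garg, T. Kathuria, and N. Srivastava, ``Scalar Poincar\'e implies matrix Poincar\'e,'' \emph{Electron. Commun. Probab.}, vol. 26, 2021.

\bibitem{LJL20} H. Li, M. Junge, and N. LaRacuente, ``Graph H\"ormander systems,'' arXiv:2006.14578.

\bibitem{Li20} H. Li, ``Complete Sobolev type inequalities,'' arXiv:2008.09278.

\bibitem{CH19} H.-C. Cheng and M.-H. Hsieh, ``Matrix Poincar\'e, $\Phi$-Sobolev inequalities, and quantum ensembles,'' arXiv:1506.06801.

\bibitem{LL22} B. Li and J. Lu, ``Interpolation between modified logarithmic Sobolev and Poincar\'e inequalities for quantum Markovian dynamics,'' arXiv:2207.06422.

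\bibitem{GJL20} L. Gao, M. Junge, and N. LaRacuente, ``Fisher information and logarithmic Sobolev inequality for matrix valued functions,'' arXiv:1807.08838.

\bibitem{GR22} L. Gao and C. Rouz\'e, ``Complete entropic inequalities for quantum Markov chains,'' \emph{Arch. Ration. Mech. Anal.}, vol. 245, 2022.

\bibitem{GJLL22} L. Gao, M. Junge, N. LaRacuente, and H. Li, ``Complete order and relative entropy decay rates,'' arXiv:2209.11684.

\bibitem{BGJ22} M. Brannan, L. Gao, and M. Junge, ``Complete logarithmic Sobolev inequalities via Ricci curvature bounded below,'' \emph{Adv. Math.}, vol. 394, 2022.

\bibitem{BR22} I. Bardet and C. Rouz\'e, ``Hypercontractivity and logarithmic Sobolev inequality for non-primitive quantum Markov semigroups and estimation of decoherence rates,'' \emph{Ann. Henri Poincar\'e}, vol. 23, 2022.

\bibitem{JNVWY20} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.

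\bibitem{SV17} J. Sikora and A. Varvitsiotis, ``Linear conic formulations for two-party correlations and values of nonlocal games,'' \emph{Math. Program.}, vol. 162, 2017.

\bibitem{LP15} M. Laurent and T. Piovesan, ``Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone,'' \emph{SIAM J. Optim.}, vol. 25, 2015.

\bibitem{MK87} K. G. Murty and S. N. Kabadi, ``Some NP-complete problems in quadratic and nonlinear programming,'' \emph{Math. Program.}, vol. 39, 1987.

\bibitem{BMZ26} A. Bhattacharyya, A. Mehta, and Y. Zhao, ``On the undecidability of quantum channel capacities,'' arXiv:2601.22471.

\bibitem{Cap26} ``The uncomputability of quantum capacity,'' preprint, arXiv:2612.19998.

\bibitem{LO00} R. Lata{\l}a and K. Oleszkiewicz, ``Between Sobolev and Poincar\'e,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1745, Springer, 2000.

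\bibitem{Gro75} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.

\bibitem{DS96} P. Diaconis and L. Saloff-Coste, ``Logarithmic Sobolev inequalities for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 6, 1996.

\bibitem{Bha97} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BCWW01} H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, ``Quantum fingerprinting,'' \emph{Phys. Rev. Lett.}, vol. 87, 167902, 2001.

\bibitem{Tar51} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{PSSTW16} V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, ``Estimating quantum chromatic numbers,'' \emph{J. Funct. Anal.}, vol. 270, 2016.

\bibitem{DP16} K. J. Dykema and V. I. Paulsen, ``Synchronous correlation matrices and Connes' embedding conjecture,'' \emph{J. Math. Phys.}, vol. 57, 2016.

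\bibitem{KPS18} S.-J. Kim, V. I. Paulsen, and C. Schafhauser, ``A synchronous game for binary constraint systems,'' \emph{J. Math. Phys.}, vol. 59, 2018.

\end{thebibliography}

\end{document}
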